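# Smoothed Error Bounds for the Naïve Bayes Classifier with Dependent Binary Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two equiprobable classes and $n$ binary features with log-linear distributions. The interaction weight per feature is bounded, the covariance matrices are bounded in spectral norm for all main effects, and the classes differ in terms of order at most $k$. Let the main effects of both classes receive the same uniform random shift of size $\sigma\le1$. We prove that the mean Naïve Bayes error is then at most $(4\bar E_B)^{c\sigma^{2k-2}}$, where $\bar E_B$ is the mean Bayes error and $c>0$ does not depend on $n$. The error also decreases exponentially in the summed squared differences between the Q statistics of the two classes. In the limit of weak interactions on graphs of bounded degree, we find the exact worst-case fraction of the Bayes error exponent that Naïve Bayes retains. It is $1/2$ for pairwise differences and uniformly random marginals.

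**Keywords**

Naïve Bayes classifier; Feature dependency; Q statistic; Error exponent; Smoothed analysis

## I. Introduction

The Naïve Bayes classifier (NB) replaces each class-conditional probability mass function (pmf) by the product of its marginals. For two equiprobable classes $\omega_1,\omega_2$, it decides by the sign of

$$s(x)=\sum_{i=1}^n\log\frac{P(x_i\mid\omega_1)}{P(x_i\mid\omega_2)}.\tag{1}$$

We write $E_{NB}$ for its error, with the true marginals and any rule for ties, and $E_B$ for the Bayes error. NB is often accurate when the features are dependent [7, 13]. The theory nearest to this study includes the following results.

- For independent features, sharp estimates of the error are known [3, 17].
- NB can remain optimal under dependency [7], for example when dependencies cancel [22], or when there are two binary features with the same covariance in both classes [18].
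- The loss $E_{NB}-E_B$ can be bounded through the distance of the true pmfs from the product pmfs [9].
- For Gaussian classes with a common covariance matrix, the loss of NB is controlled by the condition number of the correlation matrix [4].

These results treat dependency as something that NB tolerates. Kuncheva and Hoare [19] found evidence that it does more. For two features, one class being independent, they bounded $E_{NB}-E_B$ by a quantity that grows with Yule's Q in the other class. Yet across 23 real data sets, the largest prior-weighted difference between the Q statistics of the two classes had correlation $+0.72$ with the *accuracy* of NB. They attributed this to the classes being easier to separate. It remains to explain why NB should benefit, since (1) sees only the marginals.

We prove that, for most values of the main effects, differences in dependency show up in the marginals in an amount proportional to the whole divergence between the classes. We use smoothed analysis: the two pmfs are chosen arbitrarily, and then both receive the same small random shift of their main effects. Section II-A states our three assumptions, which bound the interaction weight per feature, the order of the class difference and the covariance spectrum. Under them:

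- NB retains a fraction of the Bayes error exponent that does not depend on $n$, even when the Bayes rule is nonlinear (Theorem 1).
- The mean NB error is exponentially small in the summed squared differences of the Q statistics (Theorem 2).

Theorem 3 gives the exact worst-case fraction in the limit of weak interactions, when each feature interacts with a bounded number of others.

The idea that a random bias exposes parity-like structure comes from learning theory. It underlies skewing [14] and the learning of decision trees under smoothed product distributions [15, 16]. Chandrasekaran and Klivans [5] perturb the main effects of a Markov random field, as we do, in order to learn juntas. Those works concern finding relevant variables or Fourier coefficients of a target function. Here the total signal in the marginals must be compared with the total signal in the joint pmfs, with no loss in $n$. We know of no earlier bound of this kind for NB.

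Section II proves the general bounds. Section III derives the exact fraction and examines the assumptions. Section IV concludes.

## II. Error and dependency for two classes and $n$ binary features

### A. The dependency model

Let $x\in\{-1,1\}^n$ and $x_S=\prod_{i\in S}x_i$. Every function of $x$ has an expansion $g=\sum_Sg_Sx_S$. Its *degree* is the largest $|S|$ with $g_S\ne0$, and its *width* is $\max_i\sum_{S\ni i}|g_S|$. We put $D_Tg=\sum_{S\supseteq T}g_Sx_{S\setminus T}$.

Any two positive pmfs are proportional to $e^{U_1}$ and $e^{U_2}$ for some functions $U_1,U_2$. Shifting their main effects by $h\in\mathbb R^n$ gives

$$P_y(x)=P(x\mid\omega_y)=\exp\big(U_y(x)+h\cdot x-\psi_y(h)\big),\qquad y=1,2,\tag{2}$$

where $\psi_y$ normalises. Put $f=U_1-U_2$ and $F=\psi_1-\psi_2$. The log-likelihood ratio is $f(x)-F(h)$, so the shift changes it only by a constant. The shift also preserves the odds ratio of any two features given the remaining ones.

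Write $\langle\cdot\rangle_y$ for expectation under $P_y$. The mean vector is $m_y=\nabla\psi_y$ and the covariance matrix is $\nabla^2\psi_y$. We assume the following.

- **(A1)** $U_1$ and $U_2$ have width at most $\lambda$.
- **(A2)** $f$ has degree at most $k$, where $k\ge1$.
- **(A3)** For every $h\in\mathbb R^n$, both covariance matrices have eigenvalues at most $\Lambda$.

Interactions shared by the classes may have any order, and each feature may interact with all the others. Neither $\lambda$ nor $\Lambda$ has to be small.

Assumption (A3) is familiar from the study of spin systems [6]. It holds in the following cases.

- Independent blocks of at most $\Lambda$ features, with any dependency inside a block.
- Markov chains satisfying (A1). Adjacent correlations are at most $\tanh\lambda$ in modulus and multiply along the chain, so $\Lambda=e^{2\lambda}$ suffices.
- Pairwise models whose interaction matrix has its spectrum in an interval of length $\alpha<1$, with $\Lambda=1/(1-\alpha)$ [11].
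- Models satisfying the following form of Dobrushin's condition.

For a pmf proportional to $e^{U+h\cdot x}$, let $A_{ij}=\sum_{S\ni i,j}|U_S|$ for $i\neq j$, and $A_{ii}=0$. If the row sums of $A$ are at most $\alpha<1$, the Dobrushin–Föllmer estimate [12, Proposition 8.34] gives

$$|\mathrm{Cov}(x_S,x_T)|\le\sum_{i\in S,\,j\in T}\Gamma_{ij},\qquad \Gamma=(I-A)^{-1}.\tag{3}$$

In particular, (A3) holds with $\Lambda=1/(1-\alpha)$.

Throughout Section II we assume (A1)–(A3). The symbols $\mathbb E$ and $\Pr$ refer to $h$ drawn uniformly from $[-\sigma,\sigma]^n$, where $0<\sigma\le1$. Both $E_{NB}$ and $E_B$ are computed for the shifted problem (2). The positive constants $c,C$ may change from line to line. They depend only on $k,\lambda,\Lambda$ and on the order of any derivative involved.

We shall use two simple consequences of the assumptions. For $h\in[-1,1]^n$, each value of $x_i$ has probability at least $\eta=(1+e^{2\lambda+2})^{-1}$ given the other features. Also, Taylor's formula for $\psi_y$ gives

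$$\log\big\langle e^{v\cdot(x-m_y)}\big\rangle_y\le\Lambda|v|^2/2,\qquad v\in\mathbb R^n.\tag{4}$$

### B. A lower bound on the Bayes error

We measure the separation of the classes by the symmetrised Kullback–Leibler divergence

$$J=\mathrm{KL}(P_1\|P_2)+\mathrm{KL}(P_2\|P_1)=\langle f\rangle_1-\langle f\rangle_2 .$$

The Bretagnolle–Huber inequality [21, Lemma 2.6] gives

$$E_B=\tfrac12\sum_x\min\{P_1(x),P_2(x)\}\ge\tfrac14e^{-J}.\tag{5}$$

Let $\nabla^r$ denote the array of all $r$th derivatives in $h$, and let $\|\cdot\|^2$ be the sum of the squared entries. Define

$$K_r=\|\nabla^rF\|^2,\qquad K=K_1+\dots+K_k.$$

Thus $K_1=|m_1-m_2|^2$ compares the marginals, $K_2$ compares the covariances, and $K_r$ compares the cumulants of order $r$. Each entry of $\nabla^rF$, for $r\ge1$, is bounded by a constant depending only on $r$.

We shall show that $K_1$ controls the NB error, that $J$ is comparable with $K$, and that on average $K_1$ is a fixed share of $K$.

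### C. The NB error and the marginals

The uniform distribution on a cube of side at most 2 satisfies the logarithmic Sobolev inequality [2, Chapter 5]

$$\mathbb E[u^2\log u^2]-\mathbb Eu^2\,\log\mathbb Eu^2\le\mathbb E|\nabla u|^2.\tag{6}$$

By Herbst's argument, it follows that $\Pr\{u\ge\mathbb Eu+a\}\le e^{-a^2/b^2}$ for every $b$-Lipschitz function $u$ and every $a\ge0$.

**Lemma 1.** $\mathbb E E_{NB}\le\exp(-c\,\mathbb EK_1)$.

**Proof.** The score (1) equals $w\cdot x$ plus a constant, where

$$w_i=\operatorname{artanh}m_{1i}-\operatorname{artanh}m_{2i}.\tag{7}$$

The marginal probabilities are at least $\eta$, so $|w|^2\le CK_1$. Pinsker's inequality for each feature gives $\langle s\rangle_1\ge K_1/2$ and $\langle s\rangle_2\le-K_1/2$. By (4) and Chernoff's bound, $E_{NB}\le e^{-cK_1}$.

Let $\Phi(t)=\log\mathbb Ee^{-tK_1}$. The matrix $\nabla^2F$ has spectral norm at most $\Lambda$, so $|\nabla K_1|^2\le4\Lambda^2K_1$. Inequality (6) for $u=e^{-tK_1/2}$ yields $t\Phi'-\Phi\le-\Lambda^2t^2\Phi'$. Hence $(1+\Lambda^2t)\Phi(t)/t$ is non-increasing for $t>0$. Its limit at zero is $-\mathbb EK_1$, and therefore $\Phi(c)\le-c\,\mathbb EK_1/(1+\Lambda^2c)$. ∎

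### D. Divergence and cumulants

We first bound every $K_r$ by $J$. The proof applies Bernstein's maximum principle method to the generator of Eldan's stochastic localisation [6, 10]. It uses only (A3).

**Lemma 2.** For every $r\ge1$, every $h\in\mathbb R^n$, $y=1,2$ and every function $g$ of $x$,

$$\text{(a)}\quad\|\nabla^r\langle g\rangle_y\|^2\le C\langle g^2\rangle_y,\qquad\qquad\text{(b)}\quad K_r\le CJ.$$

**Proof.** Let $M_r$ be the smallest constant for which (a) holds in the given problem. It is finite, because the derivatives of $P_y(x)$ divided by $P_y(x)$ are bounded uniformly in $h$. We must bound it independently of $n$.

Since $\nabla\langle g\rangle_y=\mathrm{Cov}_y(x,g)$, we have $M_1\le\Lambda$. Applying (a) at a point $h_0$ to $g=v\cdot(x-m_y(h_0))$ gives, for every constant vector $v$,

$$\|\nabla^j(v\cdot m_y)\|^2\le\Lambda M_j|v|^2,\qquad j\ge1.\tag{8}$$

*The operator.* Fix $y$ and let $L=\Delta+2m_y\cdot\nabla$, where $\Delta$ is the Laplacian in $h$. As $|x|^2=n$, both $e^{\psi_y}$ and $e^{\psi_y}\langle g\rangle_y$ solve $\Delta u=nu$. Therefore

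$$\Delta\psi_y+|m_y|^2=n,\qquad L\langle g\rangle_y=0.\tag{9}$$

We need the following maximum principle: if $z$ is smooth and bounded above, and $Lz\ge z$, then $z\le0$. To see this, put $b(h)=\sqrt{1+|h|^2}$, so that $Lb\le3n$. At a point $h^*$ where $z-\varepsilon b$ is largest, $z(h^*)\le Lz(h^*)\le3n\varepsilon$. Thus $z\le3n\varepsilon+\varepsilon b$ everywhere, and we let $\varepsilon\to0$.

For a smooth function $G$ of $h$, put $u_r=\|\nabla^rG\|^2$. For every $a>0$,

$$Lu_r=2u_{r+1}+2\,\nabla^rG\cdot L\nabla^rG\ \ge\ 2u_{r+1}-au_r-a^{-1}\|L\nabla^rG\|^2.\tag{10}$$

By Leibniz's rule, $\nabla^rLG-L\nabla^rG$ is a sum of $2^r-1$ arrays. Up to the order of indices, each has the form $2\sum_i\nabla^jm_{yi}\otimes\nabla^{r-j}\partial_iG$ with $1\le j\le r$. Fix the last $r-j$ indices, apply (8), and then sum over those indices. This gives

$$\|\nabla^rLG-L\nabla^rG\|^2\le4^{r+1}\Lambda\sum_{j=1}^rM_j\,u_{r+1-j}.\tag{11}$$

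*The induction step.* Let $r\ge2$, and let $u_{r-1}$ and $u_r$ be bounded. Let $H\ge0$ be smooth with $LH\le0$. Suppose that, for some numbers $C_0>0$ and $\theta\ge0$,

$$u_{r-1}\le C_0H,\qquad\|L\nabla^{r-1}G\|^2\le C_0H,\qquad\|L\nabla^rG\|^2\le C_0(u_r+H+\theta H).\tag{12}$$

Use (10) at order $r$ with $a=2C_0$, and at order $r-1$ with $a=1$. Then

$$Lu_r\ge-(2C_0+\tfrac12)u_r-\tfrac12(1+\theta)H,\qquad Lu_{r-1}\ge2u_r-2C_0H.$$

Put $\beta=\frac12(1+\theta)+3C_0(C_0+1)$. The function $z=u_r+(C_0+1)u_{r-1}-\beta H$ is bounded above and satisfies $Lz\ge z$. Hence

$$u_r\le\beta H.\tag{13}$$

*Part (a).* Suppose that $M_1,\dots,M_{r-1}\le C$. Take $G=\langle g\rangle_y$ and $H=\langle g^2\rangle_y$, so that $LG=LH=0$. In (11), the only term containing $M_r$ is $M_ru_1\le\Lambda M_rH$. Thus (12) holds with $\theta=M_r$ and with $C_0$ depending only on $r$ and $\Lambda$. Now (13) gives $M_r\le M_r/2+C$. Since $M_r$ is finite, (a) follows.

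*Part (b).* Take $y=1$, $G=F$ and $H=\mathrm{KL}(P_1\|P_2)=\langle f\rangle_1-F$. By (9),

$$LF=|m_2|^2-|m_1|^2+2m_1\cdot(m_1-m_2)=|\nabla F|^2,$$

so $LH\le0$. The variational formula for KL, together with (4), gives $v\cdot(m_1-m_2)\le H+\Lambda|v|^2/2$ for all $v$. Hence $u_1\le2\Lambda H$.

Next, $\nabla^rLF$ is a sum of $2^r$ arrays of the form $\sum_i\nabla^j\partial_iF\otimes\nabla^{r-j}\partial_iF$. By symmetry we may take $j\ge1$. Since $\nabla F=m_1-m_2$, (8) bounds the squared norm of such an array by $4\Lambda M_ju_{r+1-j}$. With (11) and part (a), we obtain $\|L\nabla^rF\|^2\le C(u_1+\dots+u_r)$ for every $r$. Induction using (12) and (13), with $\theta=0$, gives $K_r\le CH\le CJ$. ∎

For the opposite inequality we need a fact about product pmfs. The coupling in its proof is in the spirit of Marton [20].

**Lemma 3.** Let $\nu$ be a product pmf whose marginal probabilities are at least $\eta$, and write $\nu(\cdot)$ for its expectation. If $g$ has degree at most $k$ and width at most $2\lambda$, then

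$$\log\nu(e^g)-\nu(g)\ge c\,\mathrm{Var}_\nu\,g.$$

**Proof.** Let $b_i(x)=\nu(D_ig\mid x_1,\dots,x_{i-1})$. The martingale expansion of $g$ is

$$g-\nu(g)=\sum_i(x_i-\nu(x_i))\,b_i(x),$$

so $\mathrm{Var}_\nu\,g\le\nu(|b|^2)$. Moreover, $|b_i|\le2\lambda$ and

$$|b_i(x)-b_i(x')|\le\sum_jW_{ij}\mathbf 1\{x_j\ne x'_j\},\qquad W_{ij}=2\sum_{S\ni i,j}|g_S|.\tag{14}$$

The symmetric matrix $W$ has row sums, and hence spectral norm, at most $4k\lambda$.

Put $t=\eta/(1+2k\lambda)$. Draw $x$ from $\nu$ and construct $x'$ one coordinate at a time. At step $i$, the value $b_i(x')$ is already known. If $x_ib_i(x')<0$, set $x'_i=-x_i$ with probability $t|b_i(x')|/(2p)$, where $p\ge\eta$ is the marginal probability of the observed value $x_i$. In all other cases set $x_i'=x_i$.

Given $x'_1,\dots,x'_{i-1}$, the mean of $x'_i$ is then $\nu(x_i)+tb_i(x')$. Let $\nu'$ be the law of $x'$, and let $B=\nu'(|b|^2)$. The martingale expansion gives $\nu'(g)-\nu(g)=tB$. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ give $\mathrm{KL}(\nu'\|\nu)\le t^2B/(2\eta)\le tB/2$. Therefore

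$$\log\nu(e^g)-\nu(g)\ge\nu'(g)-\nu(g)-\mathrm{KL}(\nu'\|\nu)\ge tB/2.$$

It remains to compare $B$ with $\nu(|b|^2)$. Let $\beta_j(x)$ be the conditional mean of $|b_j(x')|$ given $x$. Given $x$, coordinate $j$ changes with probability at most $t\beta_j(x)/(2\eta)$. By (14),

$$|b_i(x)|\le\beta_i(x)+\frac t{2\eta}\sum_jW_{ij}\beta_j(x).$$

So $|b(x)|\le2|\beta(x)|$, and Jensen's inequality gives $\nu(|b|^2)\le4B$. ∎

**Lemma 4.** For $h\in[-1,1]^n$,

$$\text{(a)}\quad\sum_{T\ne\emptyset}\big\langle(D_Tf)^2\big\rangle_2\le CJ,\qquad\qquad\text{(b)}\quad J\le CK.$$

**Proof.** We write $P_2$ as a mixture of product pmfs, in the manner of Edwards and Sokal [8]. Let $U_2=\sum_S\theta_Sx_S$. Draw $x$ from $P_2$, and mark each set $S$ with $|S|\ge2$ independently with probability $1-\exp(-|\theta_S|-\theta_Sx_S)$. Call a feature *free* if it belongs to no marked set. Given $x$, each feature is free with probability at least $e^{-2\lambda}$.

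Let $Z$ record the marked sets and the values of the features that are not free. In the joint weight of $x$ and the marks, an unmarked set contributes the constant $e^{-|\theta_S|}$. Given $Z$, the free features are therefore independent, with means $\tanh(h_i+\theta_{\{i\}})$. Denote this conditional law by $\nu_Z$, and the average over $Z$ by $\mathrm{Av}$.

For a product pmf $\nu$ and a function $g$ of degree at most $k$, the orthogonal expansion of $g$ gives

$$\sum_i\mathrm{Var}_\nu(x_i)\,\nu\big((D_ig)^2\big)\le k\,\mathrm{Var}_\nu\,g.$$

Applying this to the free features under $\nu_Z$ and averaging, we obtain

$$\sum_i\big\langle(D_ig)^2\big\rangle_2\le C\,\mathrm{Av}\,\mathrm{Var}_{\nu_Z}g\le C\langle g^2\rangle_2.\tag{15}$$

Fixing features increases neither the degree nor the width of $f$. By Jensen's inequality and Lemma 3,

$$J\ge\mathrm{KL}(P_2\|P_1)=\log\langle e^f\rangle_2-\langle f\rangle_2\ge\mathrm{Av}\big[\log\nu_Z(e^f)-\nu_Z(f)\big]\ge c\,\mathrm{Av}\,\mathrm{Var}_{\nu_Z}f.$$

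The first inequality in (15) now bounds the terms of (a) with $|T|=1$. Applying (15) to the functions $D_Tf$ bounds the terms with $|T|=2,\dots,k$ in turn. This proves (a).

For (b), let $\partial_S=\prod_{i\in S}\partial/\partial h_i$, so that $\langle x_S\rangle_y=e^{-\psi_y}\partial_Se^{\psi_y}$. Leibniz's rule for $e^{\psi_1}=e^{\psi_2}e^F$ gives

$$\langle x_S\rangle_1=\sum_{T\subseteq S}\langle x_{S\setminus T}\rangle_2\,e^{-F}\partial_Te^F.$$

With $a_T=\langle D_Tf\rangle_2$, it follows that

$$J=\sum_{T\ne\emptyset}a_T\sum_{\pi}\prod_{B\in\pi}\partial_BF,\tag{16}$$

where $\pi$ runs over the partitions of $T$.

By (a) and the Cauchy–Schwarz inequality, the partitions with one block contribute at most $C\sqrt{JK}$. In any other product, bound two factors by the mean of their squares and the remaining factors by constants. For every non-empty $B$,

$$\sum_{T\supseteq B}|a_T|\le2^k\sum_{S\supseteq B}|f_S|\le2^{k+1}\lambda.$$

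These products therefore contribute at most $C\sum_{1\le|B|\le k}(\partial_BF)^2\le CK$. Thus $J\le C\sqrt{JK}+CK$, which gives (b). ∎

### E. From dependencies to marginals

At a particular $h$, the quantity $K_1$ may vanish while $K$ is large. To rule this out on average, we use an interpolation inequality whose constant does not depend on the dimension.

**Lemma 5.** For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. For every $n$ and every smooth $u$ on $[-1,1]^n$, with $\mathbb E$ the uniform average over this cube,

$$\mathbb E|\nabla u|^2\le\varepsilon\,\mathbb E\|\nabla^2u\|^2+C_\varepsilon\,\mathbb Eu^2.$$

**Proof.** The case $n=1$ is classical [1, Chapter 5]; call its constant $C'_\varepsilon$. Let $\mathbb E_i$ average over coordinate $i$. Write $u=\sum_Su_S$ for the orthogonal Hoeffding decomposition, in which $u_S=\prod_{i\in S}(1-\mathbb E_i)\prod_{i\notin S}\mathbb E_i\,u$. Apply the one-dimensional inequality to $u-\mathbb E_iu$ in coordinate $i$, and sum over $i$:

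$$\mathbb E|\nabla u|^2\le\varepsilon\sum_i\mathbb E(\partial_i^2u)^2+C'_\varepsilon\sum_S|S|\,\mathbb Eu_S^2.$$

The Poincaré constant of $[-1,1]$ is $4/\pi^2<1$. Using it twice gives

$$\sum_S|S|(|S|-1)\,\mathbb Eu_S^2=\sum_{i\ne j}\mathbb E\big[(1-\mathbb E_i)(1-\mathbb E_j)u\big]^2\le\sum_{i\ne j}\mathbb E(\partial_i\partial_ju)^2.$$

Finally, $|S|\le N+|S|(|S|-1)/N$ for every positive integer $N$. Take $N\ge C'_\varepsilon/\varepsilon$. ∎

**Lemma 6.** We have $\sigma^{2r-2}\,\mathbb EK_r\le C\,\mathbb EK_1$ for $1\le r\le k+1$, and

$$\mathbb EK_1\ge c\,\sigma^{2k-2}\,\mathbb EJ.\tag{17}$$

**Proof.** Put $\kappa_r=\sigma^{2r-2}\mathbb EK_r$. For $r\ge2$, apply Lemma 5 to each entry of the map $\xi\mapsto\sigma^{r-2}(\nabla^{r-1}F)(\sigma\xi)$, and sum. This gives

$$\kappa_r\le\varepsilon\kappa_{r+1}+C_\varepsilon\kappa_{r-1}.\tag{18}$$

We claim that, for all $r\ge1$ and $\varepsilon>0$,

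$$\kappa_1+\dots+\kappa_r\le\varepsilon\kappa_{r+1}+C_{r,\varepsilon}\kappa_1.\tag{19}$$

The case $r=1$ is trivial. Suppose that the claim holds for $r-1$. Used with a small enough parameter, it bounds the last term of (18) by $\kappa_r/2$ plus a multiple of $\kappa_1$. Hence $\kappa_r$ is at most $2\varepsilon\kappa_{r+1}$ plus a multiple of $\kappa_1$. Used with parameter 1, it bounds $\kappa_1+\dots+\kappa_r$ by $2\kappa_r$ plus a multiple of $\kappa_1$. Together these prove (19).

Lemmas 2(b) and 4(b) give $K_{k+1}\le CJ\le CK$. Since $\sigma\le1$, it follows that $\kappa_{k+1}\le C(\kappa_1+\dots+\kappa_k)$. For $r=k$ and small enough $\varepsilon$, the term $\varepsilon\kappa_{k+1}$ in (19) can therefore be absorbed on the left. Thus $\kappa_1+\dots+\kappa_{k+1}\le C\kappa_1$. Finally, Lemma 4(b) gives

$$\sigma^{2k-2}\,\mathbb EJ\le C(\kappa_1+\dots+\kappa_k)\le C\kappa_1.\qquad∎$$

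### F. Bounds on the NB error

**Theorem 1.** Consider two equiprobable classes with pmfs (2) satisfying (A1)–(A3). Let $h$ be uniform on $[-\sigma,\sigma]^n$, where $0<\sigma\le1$. There is a constant $c=c(k,\lambda,\Lambda)>0$ such that, with $\gamma=c\,\sigma^{2k-2}$,

$$\mathbb EE_{NB}\le e^{-\gamma\,\mathbb EJ}\le(4\,\mathbb EE_B)^{\gamma}.\tag{20}$$

Moreover, with probability at least $1-2e^{-\gamma\,\mathbb EJ}$,

$$E_{NB}\le(4E_B)^\gamma.\tag{21}$$

**Proof.** Lemmas 1 and 6 give $\mathbb EE_{NB}\le e^{-\gamma_0\mathbb EJ}$, with $\gamma_0=c_0\sigma^{2k-2}$ and $c_0=c_0(k,\lambda,\Lambda)>0$. By (5) and Jensen's inequality, $e^{-\mathbb EJ}\le4\,\mathbb EE_B$. So (20) holds for every $\gamma\in(0,\gamma_0]$.

By Markov's inequality, $E_{NB}\le e^{-\gamma_0\mathbb EJ/2}$ except with probability $e^{-\gamma_0\mathbb EJ/2}$.

The derivative of $\nabla^rF$ in a direction $v$ is $\nabla^r(v\cdot(m_1-m_2))$. By (8), the function $\sqrt K$ is therefore $C$-Lipschitz. We also have $cK\le J\le CK$ on the cube. The concentration bound following (6) then shows that $J\le C\,\mathbb EJ$ except with probability $e^{-c\,\mathbb EJ}$.

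Outside the two exceptional events, $E_{NB}\le e^{-\gamma_0J/(2C)}$. Now use (5), taking $\gamma$ to be a small enough constant multiple of $\gamma_0$. ∎

We next express the bound through pairwise dependencies. Let $p_{++},p_{+-},p_{-+},p_{--}$ be the joint pmf of $(x_i,x_j)$ under $P_y$. Yule's statistic is

$$Q^{(y)}_{ij}=\frac{p_{++}p_{--}-p_{+-}p_{-+}}{p_{++}p_{--}+p_{+-}p_{-+}}.\tag{22}$$

Let $\tilde Q^{(y)}_{ij}(x)$ be the same statistic conditional on the remaining features. It equals $\tanh(2D_{\{i,j\}}U_y(x))$ and does not depend on $h$.

**Theorem 2.** Under the assumptions of Theorem 1, there is a constant $c=c(k,\lambda,\Lambda)>0$ such that

$$\mathbb EE_{NB}\le\exp\Big(-c\,\sigma^2\;\mathbb E\sum_{i<j}\big(Q^{(1)}_{ij}-Q^{(2)}_{ij}\big)^2\Big).\tag{23}$$

If $k=2$, then also

$$\mathbb EE_{NB}\le\exp\Big(-c\,\sigma^2\sum_{i<j}\max_x\big(\tilde Q^{(1)}_{ij}(x)-\tilde Q^{(2)}_{ij}(x)\big)^2\Big).\tag{24}$$

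**Proof.** The numerator of (22) is $\mathrm{Cov}_y(x_i,x_j)/4$. The denominator is at least $2\eta^4$, and it is a fixed polynomial in this covariance and the two means. Hence

$$\big|Q^{(1)}_{ij}-Q^{(2)}_{ij}\big|\le C|\partial_i\partial_jF|+C\,|\mathrm{Cov}_2(x_i,x_j)|\,\big(|\partial_iF|+|\partial_jF|\big).$$

By (A3), $\sum_j\mathrm{Cov}_2(x_i,x_j)^2\le\Lambda^2$. The sum in (23) is therefore at most $C(K_1+K_2)$. Lemma 6 with $r=2$ and Lemma 1 give (23).

If $k=2$, then $D_{\{i,j\}}f$ is the constant $f_{\{i,j\}}$. The sum in (24) is at most $4\sum_{i<j}f_{\{i,j\}}^2$, which is at most $CJ$ by Lemma 4(a). Now apply (20). ∎

## III. Tightness of the bound

### A. The exact fraction for weak dependencies

Theorem 1 gives no useful numerical value for the fraction $\log E_{NB}/\log E_B$. We now determine its worst case for weak, sparse interactions. Call two features *neighbours* if they occur together in a term of $U_1$ or $U_2$.

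In this subsection the $h_i$ are independent and have any fixed non-constant distribution on $\mathbb R$. Put

$$t_i=\tanh h_i,\qquad \bar t=\mathbb Et_1,\qquad\tau=1-\bar t^{\,2},\qquad\rho=\mathrm{Var}(t_1)/\tau\in(0,1).$$

For small $\lambda$, the probability that $x_i=1$ is close to $(1+t_i)/2$ in both classes. So $\rho$ measures how much the marginals vary from feature to feature. Define

$$R_k(\rho)=\frac{k\rho^{k-1}}{1+\rho+\dots+\rho^{k-1}}.\tag{25}$$

This decreases with $k$, since its reciprocal is the mean of $1,\rho^{-1},\dots,\rho^{1-k}$.

**Theorem 3.** Fix $k\ge1$, $d\ge k-1$, the distribution of $h_1$ and $\varepsilon>0$. Then the following holds for every sufficiently small $\lambda>0$. Consider sequences of problems that satisfy (A1) and (A2), in which each feature has at most $d$ neighbours and $E_B\to0$ in probability.

(a) For every such sequence, $\Pr\{\log E_{NB}/\log E_B\ge R_k(\rho)-\varepsilon\}\to1$.

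(b) For some such sequence with $U_2=0$, $\Pr\{\log E_{NB}/\log E_B\le R_k(\rho)+\varepsilon\}\to1$.

**Proof.** In this proof, constants depend only on $d$ and the distribution of $h_1$. Let $\mathcal S$ be the family of non-empty sets of mutual neighbours, singletons included. Each feature lies in at most $2^d$ of these sets.

Let the subscript 0 refer to the product pmf with mean vector $t$. Evaluating multilinear expansions at $t$, put

$$q_i=1-t_i^2,\quad a_i=D_if(t),\quad V=\mathrm{Var}_0f,\quad W=\sum_iq_ia_i^2,\quad N=\sum_{S\ne\emptyset}f_S^2.$$

Then $V$, $W$ and $|a|^2$ are at most $CN$.

*Covariances.* Let $\mu\propto e^{U+h\cdot x}$, where $U$ has its non-constant terms in $\mathcal S$ and width at most $2\lambda$. The off-diagonal row sums of $\Gamma$ in (3) are $O(\lambda)$. For $S\in\mathcal S$, the sum of $|\mathrm{Cov}_\mu(x_S,x_T)|$ over all $T\in\mathcal S$ disjoint from $S$ is therefore $O(\lambda)$. Only boundedly many $T\in\mathcal S$ meet $S$. For these, the marginal of $\mu$ on $S\cup T$ is within a factor $e^{O(\lambda)}$ of the product pmf. Consequently,

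$$\big[\mathrm{Cov}_\mu(x_S,x_T)-\mathrm{Cov}_0(x_S,x_T)\big]_{S,T\in\mathcal S}\ \text{ has spectral norm }O(\lambda).\tag{26}$$

The ratio $\mathrm{Cov}_\mu(x_i,x_j)/\mathrm{Var}_\mu x_i$ is half the difference between the means of $x_j$ given $x_i=1$ and given $x_i=-1$. It does not depend on $h_i$. Evaluating it at $h_i=0$ and using (3) bounds its modulus by $2\Gamma_{ij}$. Also, the mean of $x_i$ is $\tanh(h_i+O(\lambda))$, so $\mathrm{Var}_\mu x_i=(1+O(\lambda))q_i$. Thus, for every vector $v$,

$$\mathrm{Var}_\mu(v\cdot x)\le\sum_iv_i^2\sum_j|\mathrm{Cov}_\mu(x_i,x_j)|\le(1+C\lambda)\sum_iq_iv_i^2.\tag{27}$$

*Bayes error.* For $u\in[0,1]$, let $\mu_u\propto P_1^uP_2^{1-u}$ and $\varphi(u)=\log\sum_xP_1^uP_2^{1-u}$. Then $\varphi(0)=\varphi(1)=0$, and (26) gives $\varphi''(u)=\mathrm{Var}_{\mu_u}f=V+O(\lambda N)$. So $\min\varphi=-V/8+O(\lambda N)$.

At a minimiser $u^*$, the function $\ell=\log(P_1/P_2)$ has mean zero and variance $O(N)$ under $\mu_{u^*}$. Moreover,

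$$e^{\varphi(u^*)}\,\mu_{u^*}(e^{-|\ell|})\le2E_B\le e^{\varphi(u^*)}.$$

By Jensen's inequality,

$$-\log E_B=V/8+O(\lambda N+\sqrt N+1).\tag{28}$$

In particular, $E_B\to0$ in probability forces $N\to\infty$.

*NB error.* The weights (7) satisfy $|w_i|\le2\lambda$. With $Y=\sum_iq_iw_i^2$, Taylor's formula for $\log\cosh$ gives

$$m_{1i}-m_{2i}=(1+O(\lambda))q_iw_i,\qquad\langle s\rangle_1=(1+O(\lambda))\tfrac Y2,\qquad\langle s\rangle_2=-(1+O(\lambda))\tfrac Y2.$$

Apply (27) to the pmfs proportional to $P_1e^{-us}$ and $P_2e^{us}$, for $0\le u\le1/2$. It shows that $\log\langle e^{-s/2}\rangle_1$ and $\log\langle e^{s/2}\rangle_2$ are at most $-(1-C\lambda)Y/8$. The same bound follows for $\log E_{NB}$.

Since $\mathrm{Cov}_0(x_i,f)=q_ia_i$, (26) gives

$$a\cdot(m_1-m_2)=\int_0^1\mathrm{Cov}_{\mu_u}(a\cdot x,f)\,du=W+O(\lambda N).$$

Therefore

$$(1+C\lambda)Y\ge\sum_i\frac{(m_{1i}-m_{2i})^2}{q_i}\ge2a\cdot(m_1-m_2)-W\ge W-C\lambda N,$$

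and so

$$-\log E_{NB}\ge W/8-C\lambda N.\tag{29}$$

*Averaging.* Up to a constant, write $f=\sum_{T}b_T\prod_{i\in T}(x_i-\bar t)$, where $T\in\mathcal S$ and $|T|\le k$. Expanding the products shows that $N\le C\sum_Tb_T^2$.

Draw $h$, and then draw $x$ from the product pmf with mean $t$. The resulting $x_i$ are independent, with mean $\bar t$ and variance $\tau$. The conditional mean of $f$ given $h$ is $f(t)$, and the $t_i$ have variance $\rho\tau$. Also, $a_i$ is independent of $t_i$, and $\mathbb Eq_i=(1-\rho)\tau$. The law of total variance and orthogonality give

$$\mathbb EV=\sum_Tb_T^2\,\tau^{|T|}\big(1-\rho^{|T|}\big),\qquad\mathbb EW=\sum_Tb_T^2\,\tau^{|T|}\,|T|\rho^{|T|-1}(1-\rho).\tag{30}$$

Corresponding terms have ratio $R_{|T|}(\rho)$. Thus $\mathbb EW\ge R_k(\rho)\,\mathbb EV$ and $\mathbb EV\ge cN$.

Changing $h_i$ changes $V$ and $W$ by at most $\delta_i=C\sum_Sf_S^2$, where the sum is over the sets containing $i$ or a neighbour of $i$. We have $\delta_i\le C$ and $\sum_i\delta_i\le CN$. By the Efron–Stein inequality, $V$ and $W$ have variance $O(N)$. Now (28) and (29) prove (a).

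*The extremal sequence.* Split the features into blocks $T$ of size $k$, and take

$$U_2=0,\qquad U_1=2^{1-k}\lambda\sum_T\prod_{i\in T}(x_i-\bar t).\tag{31}$$

The width is at most $\lambda$, and $N$ is of order $\lambda^2n$. By (28), $E_B\to0$ in probability. By (30), $\mathbb EW=R_k(\rho)\,\mathbb EV$. Expanding the exponential within one block gives $w_i=a_i+O(\lambda^2)$. Hence $Y=W+O(\lambda N)$, which tends to infinity in probability.

Let $P'\propto P_2e^{us}$ with $u=\frac12+C'\lambda$. This is a product pmf. If the constant $C'$ is large enough, $s$ has mean at least $\lambda Y$ and variance $O(Y)$ under $P'$. Hence $P'(s>0)\to1$ in probability. Also, $\mathrm{KL}(P'\|P_2)=(1+O(\lambda))Y/8$. The data processing inequality gives

$$\mathrm{KL}(P'\|P_2)\ge P'(s>0)\log\frac1{P_2(s>0)}-\log2.$$

Since $E_{NB}\ge P_2(s>0)/2$, we obtain $-\log E_{NB}\le W/8+C\lambda N$ with probability tending to one. Together with (28), this proves (b). ∎

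If the probabilities $(1+t_i)/2$ are uniform on $(0,1)$, then $\rho=1/3$. The fraction (25) is then $1/2$ for pairwise differences and $3/13$ for differences of order three. It tends to 1 as $\rho\to1$.

### B. The role of the assumptions

*The shift cannot be omitted.* Take $U_2=0$, $U_1=\lambda\sum_ix_{2i-1}x_{2i}$ and $h=0$. The Bayes error is exponentially small in $n$, while the NB score is identically zero.

*The power of $\sigma$ in (21) is optimal.* Fix any $\lambda>0$ and $\Lambda>1$. By (3), the problems (31) with small enough coefficients satisfy (A1)–(A3). For the uniform shift, $\rho\le\sigma^2/3$. By Theorem 3(b), any $\gamma$ for which the second statement of Theorem 1 holds must satisfy

$$\gamma\le R_k(\rho)\le k(\sigma^2/3)^{k-1}.$$

The right-hand side tends to zero as $k\to\infty$, so (A2) cannot be omitted either.

*Assumption (A3) cannot be omitted.* Let $h$ be uniform on $[-\sigma,\sigma]^n$, with $\sigma\le1$. Put $M=\sum_ix_i$, and take

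$$U_2=0,\qquad U_1=300M^2/n+n^{-1/4}M.$$

Then (A1) and (A2) hold with $\lambda=601$ and $k=2$. Let $A_\pm=\{\pm M\ge0.99n\}$. Comparison with the weight of the all-ones vector gives $P_1(A_+\cup A_-)\ge1-e^{-n}$. Under $P_2$, this union has exponentially small probability by Hoeffding's inequality. So $E_B\le2e^{-cn}$.

Consider $\log(P_1(A_+)/P_1(A_-))$. Without the linear term of $U_1$, it is an odd function of $h$ that changes by at most 4 when one coordinate changes. It then has mean zero and variance $O(n)$. The linear term adds between $1.98n^{3/4}$ and $2n^{3/4}$. With probability tending to one, therefore,

$$P_1(A_+)\ge0.999,\qquad P_1(A_-)\ge\tfrac12e^{-3n^{3/4}}.$$

On this event, the average of $P_1(x_i=-1)$ over $i$ is at most $0.006$. At least 80% of these probabilities are thus at most $0.03$. All marginal probabilities under $P_2$ exceed $0.119$. For $x\in A_-$, at least 79% of the terms of (1) are therefore below $-1.3$, and the others are below $2.2$. Hence NB assigns all of $A_-$ to $\omega_2$, so

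$$E_{NB}\ge\tfrac14e^{-3n^{3/4}}.$$

Thus $\log E_{NB}/\log E_B\to0$ in probability.

## IV. Conclusions

Under (A1)–(A3), a large divergence between the classes can be hidden from NB only for exceptional main effects. After a small common random shift, NB retains a fraction of the Bayes error exponent that does not depend on the number of features. Its mean error also falls exponentially with the summed squared differences of the Q statistics. This gives a mechanism for the association reported in [19], although we have not tested the assumptions on those data sets.

The results concern error exponents with known marginals, and they say little about problems with a large Bayes error. The worst-case fraction is determined here only in the limit of weak interactions on graphs of bounded degree. Its value for strong interactions remains open.
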